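# Optimal Debiasing of the LASSO Estimator for Deterministic Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The debiased LASSO adds the correction $W^\top(y-A\hat\beta_\lambda)/n$ to the LASSO estimate. Banerjee, Saunderson, Srivastava and Rajwade [1] showed that, above a coherence threshold, the standard program for the debiasing matrix $W$ is solved by rescaling the columns of the sensing matrix $A$. That program controls a worst-case bias bound, which is informative only for sparsity $s\ll\sqrt n$. We ask which $W$ gives the most accurate estimate for a given $A$. For deterministic incoherent matrices and randomly scrambled signals of arbitrary magnitudes, we derive the Gaussian limit law of each debiased coordinate for *every* choice of $W$. For tight frames, the law holds as soon as $n\ge(2+\varepsilon)s\log p$. The optimal $W$ again has a closed form, involving one scalar that can be estimated from the LASSO residual. It agrees with the matrix of [1] for tight frames, up to scaling. In general its variance can be smaller by an arbitrarily large factor, even for the ensembles considered in [1].

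## 1 Introduction

Confidence intervals in sparse regression are commonly built by adding a linear function of the residual to the LASSO estimate [10, 19, 23]. Javanmard and Montanari [10] choose this function by convex optimization. The authors of [1] rewrite their program in terms of an $n\times p$ matrix $W$ and solve it under a deterministic condition on $A$. The statistical guarantee is inherited from [10], and requires $n\gg(s\log p)^2$. For fixed designs, the condition has been relaxed using additional assumptions on the signal strength and the Gram matrix [13]. A logarithmic factor can also be saved by changing the tuning [16].

Nearly linear sparsity has been reached by exploiting the distribution of $A$. Gaussian designs are treated in [3, 7, 11], rotationally invariant designs in [14], and randomly sampled orthonormal systems, by a sample-splitting strategy, in [9]. Each of these works analyzes particular debiasing weights. For deterministic incoherent matrices, Candès and Plan [6], building on [17], randomize the support and signs of the signal instead. They obtain prediction bounds and, when all non-zero coefficients are large, support recovery, but no limit law. Random signs also underlie the universality theorem of [8], which concerns averages over coordinates for strongly convex penalties with $n$ proportional to $p$.

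Once $W$ is a free variable, as in [1], one can ask for the best $W$ for the matrix at hand. We answer this question in the setting of [6]. We show that the debiased LASSO errs like the linear estimator $W^\top y/n$ would if the signal were *clipped* at level $\lambda$. This gives the limit law for all $W$, with no sample splitting and no lower bound on the non-zero coefficients. It covers $s\asymp n/\log p$, where the customary standard error is too small. Minimizing the limiting variance then identifies the optimal matrix.

**Notation:** The $k$th column of $A$ is $a_k$, and $\hat\Sigma:=A^\top A/n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{L^q}$ the moment norm of a random variable. Index sets in subscripts denote submatrices. We write $[p]:=\{1,\dots,p\}$, $L:=\log p$ and $\operatorname{clip}_\lambda(x):=\max\{-\lambda,\min\{x,\lambda\}\}$, applied entrywise. Limits are taken as $p\to\infty$, and all parameters may vary with $p$ unless called constant.

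## 2 An Overview of the Debiasing Problem

We observe $y=A\beta^*+\eta$ with $\eta\sim\mathcal N(0,\sigma^2I_n)$, and compute
$$\hat\beta_\lambda\in\arg\min_\beta\ \frac1{2n}\|y-A\beta\|^2+\lambda\|\beta\|_1 .$$
Fix a coordinate $j$, and let $w$ be the $j$th column of $W$. The debiased estimate is
$$\hat\beta_{d,j}(w):=\hat\beta_{\lambda,j}+\frac1n w^\top(y-A\hat\beta_\lambda).$$

### 2.1 The Existing Closed Form

We normalize the columns so that $\|a_k\|^2=n$, and put $\rho:=\max_{k\ne l}|\hat\Sigma_{kl}|$. In the variables of [1], the program of [10] is
$$\text{minimize }\ \|w\|^2/n\quad\text{subject to }\ \|A^\top w/n-e_j\|_\infty\le\mu. \tag{1}$$
By Theorem 1 of [1], its solution is $w=(1-\mu)a_j$ for every $j$ exactly when $\rho/(1+\rho)\le\mu\le1$.

### 2.2 Assumptions

Define
$$\gamma:=\frac1{p-1}\sum_{k\ne j}\min\{(\beta_k^*)^2,\lambda^2\},\qquad \nu_k:=\sum_{l\ne k}\hat\Sigma_{kl}^2 .$$
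We use the following properties.

**F1:** The matrix $A$ is deterministic, $n=o(p)$, and $\rho L\to0$.

**F2:** The entry $\beta_j^*$ is an arbitrary number. The other entries are a uniformly random signed permutation, independent of $\eta$, of an arbitrary vector with at most $s$ non-zero entries. Here $s\ge1$ and $s\|\hat\Sigma\|L=O(p)$.

**F3:** We have $\lambda=O(\sigma\sqrt{L/n})$ and, for a constant $\varepsilon>0$,
$$\lambda^2\ge(2+\varepsilon)L\Big(\frac{\sigma^2}n+\gamma\max_k\nu_k\Big).$$

Under F2, $\gamma$ is not random. Since $\gamma\le s\lambda^2/(p-1)$ and $\nu_k\le\|\hat\Sigma\|-1$, the numerical conditions in F2 and F3 hold for all magnitudes whenever
$$2s\|\hat\Sigma\|L\le\alpha p,\qquad \lambda^2=C_\lambda\sigma^2L/n, \tag{2}$$
with constants $\alpha<1$ and $C_\lambda>2/(1-\alpha)$. For a tight frame, meaning $AA^\top=pI_n$, the first condition reads $2s\log p\le\alpha n$.

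## 3 The Limit Law of the Debiased LASSO

For $w\in\mathbb R^n$, let
$$\tau^2(w):=\frac{\sigma^2\|w\|^2}{n^2}+\gamma\sum_{k\ne j}\Big(\frac{a_k^\top w}{n}\Big)^2. \tag{3}$$

**Theorem 1.** *Assume F1–F3. For every deterministic $w\neq0$,*
$$\hat\beta_{d,j}(w)-\beta_j^*=\tau(w)Z-\Big(1-\frac{a_j^\top w}n\Big)\Big(\operatorname{clip}_\lambda(\beta_j^*)+O_P(\sigma/\sqrt n)\Big), \tag{4}$$
*where $Z\Rightarrow\mathcal N(0,1)$. In particular, $(\hat\beta_{d,j}(w)-\beta_j^*)/\tau(w)\Rightarrow\mathcal N(0,1)$ if*
$$\lambda\,|1-a_j^\top w/n|=o(\tau(w)). \tag{5}$$
*When $|\beta_j^*|\ge\lambda$, condition (5) is necessary even for $P(\hat\beta_{d,j}(w)>\beta^*_j)\to1/2$.*

Appendix A.1 contains the proof.

**Remarks:**

1. If $\mu=o(L^{-1/2})$, every feasible point of (1) satisfies (5), because $|1-a_j^\top w/n|\le\mu$ and $\|w\|\ge(1-\mu)\sqrt n$. This covers the closed form with $\mu=\rho/(1+\rho)$, as well as any solutions for smaller $\mu$.

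2. The objective of (1), and the customary standard error, account only for the first term of (3). For the closed form, that standard error is asymptotically correct if and only if $n\gamma\nu_j/\sigma^2\to0$. When $\|\hat\Sigma\|=O(p/n)$, it suffices that $n\gg s\log p$.

3. The randomness in F2 can be supplied by the experimenter. It is equivalent to keep the signal fixed and to permute and flip the columns $a_k$, $k\ne j$, before measuring. This changes neither $a_j$ nor $AA^\top$, which are the only features of $A$ used by the weights below.

4. The constant 2 in (2) matches the threshold for signed support recovery with Gaussian designs [22]. We do not claim that normality fails beyond it.

### 3.1 A Closed Form for the Optimal Debiasing Matrix

Put $V_\gamma:=\sigma^2I_n+\gamma AA^\top$, and define
$$w^\star:=\frac{n\,V_\gamma^{-1}a_j}{a_j^\top V_\gamma^{-1}a_j},\qquad \tau_\star^2:=\frac1{a_j^\top V_\gamma^{-1}a_j}-\gamma. \tag{6}$$
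Let $\hat w$ and $\hat\tau$ be the same expressions with $\gamma$ replaced by
$$\hat\gamma:=\frac{\big(\|y-A\hat\beta_\lambda\|^2-n\sigma^2\big)_+}{np}.$$

**Theorem 2.** *Assume F1–F3.*

*(a) The vector $w^\star$ satisfies (5), and $\tau(w^\star)=\tau_\star$. Every $w$ satisfying (5) has $\tau(w)\ge(1-o(1))\tau_\star$.*

*(b) If $\|\hat\Sigma\|=o(p/\sqrt n)$, then $\hat\tau/\tau_\star\to1$ in probability, and*
$$\big(\hat\beta_{d,j}(\hat w)-\beta^*_j\big)/\hat\tau\Rightarrow\mathcal N(0,1).$$

*(c) If $A$ is a tight frame, then $w^\star=\hat w=a_j$, and*
$$\frac{n\big(\hat\beta_{d,j}(a_j)-\beta_j^*\big)}{\|y-A\hat\beta_\lambda\|}\Rightarrow\mathcal N(0,1).$$

**Remarks:**

1. The data-driven intervals in (b) are asymptotically as short as those of any deterministic debiasing matrix that removes the bias, even one chosen with knowledge of $\gamma$. The comparison is among corrections of the same LASSO fit.

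2. All $p$ weight vectors are obtained by rescaling the columns of $V_{\hat\gamma}^{-1}A$. This costs $O(n^2p)$ operations, less than the $O(np^2)$ of a direct computation of $\rho$.

3. For $\gamma>0$, we have $w^\star=a_j$ exactly when $a_j$ is an eigenvector of $AA^\top$.

4. Formula (6) has the form of the linear MMSE filter used in multiuser detection [20] and orthogonal AMP [15]. Its new role here is as the optimal correction of the LASSO, with the clipped energy $\gamma$ in place of a signal variance. Studentizing by the residual, as in (c), is known for Gaussian designs [7].

Theorem 2 is proved in Appendix A.2. Both theorems rest on two further results, which we state in normalized units:
$$X:=\frac A{\sqrt n},\quad b:=\frac{\sqrt n\beta^*}\sigma,\quad \xi:=\frac\eta\sigma,\quad \ell:=\frac{\sqrt n\lambda}\sigma,\quad g:=\frac{n\gamma}{\sigma^2}.$$
Let $x_k$ be the columns of $X$, and put $B:=\hat\Sigma-I_p$ and $c:=\operatorname{clip}_\ell(b)$. For $S\supseteq\operatorname{supp}(b)$, the error of the LASSO restricted to $S$ is
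$$h:=\arg\min_{\operatorname{supp}(h')\subseteq S}\ \tfrac12\|\xi-Xh'\|^2+\ell\|b+h'\|_1. \tag{7}$$
The first result says that $h\approx-c$ in every fixed direction, with no dependence on the dimension.

**Theorem 3.** *Fix $S$ and the magnitudes $|b_k|$. Let the signs of $b_S$ be independent, uniform, and independent of $\xi$. Suppose that $\|B_{SS}\|\le\delta\le1/2$ and $\ell\max_{k\in S}\|B_{kS}\|\le K$. Then, for all $v\in\mathbb R^S$ and $q\ge2$,*
$$\big\|v^\top(h+c)_S\big\|_{L^q}\le C_K(1+\ell\delta)\big(\sqrt q\,\|v\|+q\|v\|_\infty\big), \tag{8}$$
*where $C_K$ depends only on $K$.*

Expansions of the LASSO in Euclidean norm are known for random designs [2, 11]. Here $\|h+c\|$ can be of order $\sqrt s$, so a Euclidean bound would bring back the condition $s\ll\sqrt n$. The proof of Theorem 3, in Appendix A.3, uses instead an exact formula for the effect of flipping one sign.

The second result verifies the hypotheses of Theorem 3. It is proved in Appendix A.4.

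**Lemma 4.** *Assume F1–F3, and let $S:=\{j\}\cup\operatorname{supp}(b)$. There are a constant $C$ and a deterministic sequence $\delta\to0$ such that, with probability tending to one,*
$$\|B_{SS}\|\le\delta,\qquad \max_{k\in[p]}\|B_{kS}\|^2\le\frac CL,\qquad \max_{k\in[p]}\Big(\sum_lB_{kl}^2c_l^2-g\nu_k\Big)\le\delta. \tag{9}$$

## 4 Examples

The numbers in this section are limits computed from the theorems, not simulation results.

### 4.1 An explicit sensing matrix

**Sensing matrix:** For $n=4^m$, Kerdock codes give $n/2+1$ mutually unbiased orthonormal bases of $\mathbb R^n$, including the standard and Walsh–Hadamard bases [5]. Their union, scaled by $\sqrt n$, is a tight frame with $\rho=n^{-1/2}$.

**Observation:** The indicator of an $m$-dimensional subspace of $\mathbb F_2^{2m}$ is $\sqrt n$-sparse in both of the named bases. Thus worst-case signals are unidentifiable at $s=\sqrt n$, and some randomization is indispensable. Under F2, Theorem 2(c) gives asymptotically exact intervals up to $s=\alpha n/(2\log p)$, for any constant $\alpha<1$.

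At this sparsity, suppose that all non-zero magnitudes exceed $\lambda$. The true variance is then $1+\alpha C_\lambda/2+o(1)$ times the customary one. For $\alpha=1/2$ and $C_\lambda=6$, the customary 95% interval has limiting coverage of about 78%.

### 4.2 Gain over the existing closed form

**Sensing matrix:** Let $L^3\ll n\ll p$. Consider i.i.d. centered sub-Gaussian rows with a well-conditioned diagonal covariance, as in [1]. After column normalization, standard bounds [21, Sections 2.8 and 4.6] give $\rho=O(\sqrt{L/n})$ and $\|\hat\Sigma\|=O(p/n)$ with probability tending to one. Our theorems therefore apply, conditionally on $A$, when $n\ge Cs\log p$.

Now let row $i$ be $\sqrt{\omega_i}$ times an independent Rademacher vector, where the $\omega_i$ are i.i.d., positive and bounded, with mean one. Then $AA^\top/p-\operatorname{diag}(\omega_i)\to0$ in operator norm, in probability. If $\gamma p/\sigma^2\to\chi$, then (3) and (6) give
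$$\frac{n\tau^2(a_j)}{\sigma^2}\to1+\chi\,\mathbb E\omega^2,\qquad \frac{n\tau_\star^2}{\sigma^2}\to\Big(\mathbb E\frac{\omega}{1+\chi\omega}\Big)^{-1}.$$

**Observation:** Let $\omega=1/(2\zeta)$ with probability $\zeta\le1/2$, and $\omega=1/(2-2\zeta)$ otherwise. Take $s$ magnitudes above $\lambda$, with $2sL\,\mathbb E\omega^2/n\to\alpha<1$ and $\ell^2=4L/(1-\alpha)$. Then $\chi=8\zeta(1-\zeta)\alpha/(1-\alpha)$, and F3 holds. The first limit is $(1+\alpha)/(1-\alpha)$, whereas the second is at most $2(1+\chi)$. Their ratio is unbounded.

| $\alpha$ | $\zeta$ | $n\tau^2/\sigma^2$, closed form of [1] | $n\tau^2/\sigma^2$, optimal weights |
|---|---|---|---|
| 0.5 | 0.1 | 3 | 2.15 |
| 0.9 | 0.01 | 19 | 2.62 |
| 0.99 | 0.001 | 199 | 2.78 |

## 5 Conclusion

For an incoherent sensing matrix and a scrambled signal, the quality of a debiasing matrix is measured by the quadratic form (3). Its minimizer is available without iterative optimization and can be estimated from the data. For tight frames, this justifies the closed form of [1] up to $s\asymp n/\log p$, provided that the standard error is taken from the residual. Our proof uses Gaussian noise, and a penalty large enough to exclude false discoveries. Removing these two restrictions remains open.

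## Appendix A: Proofs

Put $\pi:=s/(p-1)$. Since $\|\hat\Sigma\|\ge p/n\to\infty$, properties F1–F3 imply
$$\ell^2\asymp L,\quad \pi\|\hat\Sigma\|=O(1/L),\quad g\le\pi\ell^2\to0,\quad g\|\hat\Sigma\|=O(1),\quad \rho\ell^2\to0. \tag{10}$$

### A.1 Proof of Theorem 1

Let $\mathcal E$ be the event (9). It depends only on the magnitudes $|b_k|$.

We give $b_j$ an independent random sign as well. Conditioning back on that sign at most doubles probabilities and expectations of non-negative variables. The leading term in (12) below does not involve $b_j$, so this step is harmless. Conditionally on magnitudes in $\mathcal E$, Theorem 3 now applies with a constant $K$.

**Reduction to the support:** Let $h$ be given by (7), and put $r:=\xi-Xh$. For $k\notin S$,
$$x_k^\top r=\big(x_k^\top\xi+B_{kS}c_S\big)-B_{kS}(h+c)_S .$$
Apply (8) with $q=2L$, followed by Markov's inequality. Outside an event of probability $p^{-2}$, the last term has absolute value at most $C(1+\ell\delta)(1+L\rho)=o(\ell)$.

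The bracketed term is the sum of a standard Gaussian and an independent Rademacher sum. By (9), it is sub-Gaussian with variance proxy $1+g\nu_k+\delta$. Hence F3 gives
$$P\big(|x_k^\top r|\ge\ell\ \big|\ |b|\big)\le p^{-2}+2p^{-1-\varepsilon/2+o(1)},$$
uniformly over $k\notin S$ and magnitudes in $\mathcal E$.

With probability tending to one, therefore, $|x_k^\top r|<\ell$ for all $k\notin S$, and $X_S$ has full column rank. The optimality conditions then show that $b+h$ is the unique normalized LASSO solution. We may work with $h$ from now on.

**Linearization:** Put $u:=w/\sqrt n$. Let $v=v(u)$ be $X^\top u$ with its $j$th entry set to zero. Then
$$\frac{\sqrt n}\sigma\big(\hat\beta_{d,j}(w)-\beta_j^*\big)=Q(u)+(1-x_j^\top u)h_j,\qquad Q(u):=u^\top\xi-v^\top h, \tag{11}$$
and $n\tau^2(w)/\sigma^2=\|u\|^2+g\|v\|^2$. Applying (8) to $e_j$ gives $h_j=-c_j+O_P(1)$.

Next, $\mathbb E\|v_S\|^2\le\pi\|\hat\Sigma\|\|u\|^2$. By (8) with $q=2$, and (10),
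$$\mathbb E\Big[\mathbf 1_{\mathcal E}\big(Q(u)-u^\top\xi-v^\top c\big)^2\Big]\le C(1+\ell\delta)^2\pi\|\hat\Sigma\|\|u\|^2=o(\|u\|^2). \tag{12}$$
Since $\mathbb E(v^\top c)^2=g\|v\|^2=O(\|u\|^2)$, we also obtain
$$\mathbb E\big[\mathbf 1_{\mathcal E}Q(u)^2\big]\le C\|u\|^2\quad\text{for all }u. \tag{13}$$

**Gaussian limit:** By homogeneity, take $\|u\|=1$. Let $I:=\{k:v_k^2>2\rho\}$. Gershgorin's theorem gives
$$2\rho|I|\le\|v_I\|^2\le\|\hat\Sigma_{II}\|\le1+\rho|I|.$$
Thus $\|v_I\|^2\le2$, and $\mathbb E(v_I^\top c_I)^2\le2g\to0$.

For $k\notin I$, we have $v_k^2c_k^2\le2\rho\ell^2\to0$. Set $Y:=\sum_{k\notin I}v_k^2c_k^2$, so that $\mathbb EY=g\|v\|^2+o(1)$. The variables $c_k^2$, $k\ne j$, are exchangeable and have a fixed sum, so their covariances are non-positive. Therefore
$$\operatorname{Var}Y\le\sum_{k\notin I}v_k^4\,\mathbb Ec_k^4\le2\rho\ell^2g\|v\|^2\to0 .$$
Given the magnitudes, the characteristic function of $u^\top\xi+\sum_{k\notin I}v_kc_k$ at $x$ is
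$$e^{-x^2/2}\prod_{k\notin I}\cos(xv_k|c_k|)=\exp\Big(-\frac{x^2}2\big(1+(1+o(1))Y\big)\Big).$$
The sequence $g\|v\|^2$ is bounded. Passing to subsequences on which it converges, and using bounded convergence and (12), we get
$$Z:=Q(u)\big/\sqrt{1+g\|v\|^2}\Rightarrow\mathcal N(0,1).$$
Together with (11), this proves (4).

Since $\sigma/\sqrt n=o(\lambda)$, condition (5) makes the last term of (4) negligible. If $|\beta_j^*|\ge\lambda$, the error divided by $\tau(w)$ is $Z\pm M(1+o_P(1))$, where $M:=\lambda(1-a_j^\top w/n)/\tau(w)$ and the sign is deterministic. The probability that this is positive tends to $1/2$ only if $M\to0$. ∎

### A.2 Proof of Theorem 2

**Optimality:** By the Cauchy–Schwarz inequality,
$$n^2\tau^2(w)=w^\top V_\gamma w-\gamma(a_j^\top w)^2\ge(a_j^\top w)^2\tau_\star^2,$$
with equality at $w^\star$, for which $a_j^\top w^\star=n$. Under (5), this gives $\tau(w)\ge\tau_\star-o(\tau(w)\tau_\star/\lambda)$. By F3, $\tau_\star\le\tau(a_j)\le\lambda$, and (a) follows.

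**Estimating $\gamma$:** Applying (8) to the coordinate vectors gives $\|h+c\|=o_P(\ell\sqrt s)$. Also $\|c\|\le\ell\sqrt{s+1}$, $\|X_S^\top\xi\|=O_P(\sqrt s)$ and $\|B_{SS}\|=o_P(1)$. Expanding the squared residual yields
$$\|r\|^2=\|\xi\|^2+\|c\|^2+o_P(s\ell^2)=n+pg+O_P(\sqrt n+\ell^2)+o_P(s\ell^2).$$
We have $s\ell^2\|\hat\Sigma\|/p=O(1)$ and $\ell^2\|\hat\Sigma\|/p\le\ell^2(\rho+1/p)\to0$. Under the hypothesis of (b), it follows that
$$\|r\|^2=n+pg+o_P\big(p/\|\hat\Sigma\|\big). \tag{14}$$
Put $\hat g:=n\hat\gamma/\sigma^2$. By (14), there is a deterministic $\delta'\to0$ such that, with probability tending to one, $\hat g$ lies in
$$\mathcal I:=\{x\ge0:|x-g|\le\delta'/\|\hat\Sigma\|\}.$$

**Substituting the estimate:** For $x\geq0$, let $u(x):=(I_n+xXX^\top)^{-1}x_j$. Then $\|u'(x)\|\le\|\hat\Sigma\|$ and $(1+x\|\hat\Sigma\|)^{-1}\le\|u(x)\|\le1$. By (11) and homogeneity, the statistic in (b) equals
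$$\frac{Q(u(\hat g))}{\big(\|u(\hat g)\|^2+\hat g\|v(u(\hat g))\|^2\big)^{1/2}} .$$
The map $Q$ is linear, so (13) gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_{x\in\mathcal I}|Q(u(x))-Q(u(g))|\Big]\le\int_{\mathcal I}\mathbb E\big[\mathbf 1_{\mathcal E}|Q(u'(x))|\big]\,dx=O(\delta').$$
For $\hat g\in\mathcal I$, the denominator and the normalizing factor $x_j^\top u(\hat g)$ differ by $O(\delta')$ from their values at $g$. Those values are bounded away from zero by (10). Part (b) now follows from Theorem 1.

**Tight frames:** Here $V_\gamma$ is a multiple of the identity, so $w^\star=\hat w=a_j$. Moreover, $\|\hat\Sigma\|=p/n$, and F2 forces $n\to\infty$. Thus (14) holds, and gives $\|r\|^2/n=1+gp/n+o_P(1)$. Since $n\tau^2(a_j)/\sigma^2=1+gp/n-g$ and $g\to0$, part (c) follows from Theorem 1. ∎

### A.3 Proof of Theorem 3

In this subsection and in A.5, all vectors are indexed by $S$, and $B$ stands for $B_{SS}$. Let $d$ be the vector of signs, and let $d^k$ be $d$ with its $k$th entry flipped. Put $z:=X_S^\top\xi\sim\mathcal N(0,I+B)$. Define
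$$\psi_d(t)_k:=t_k-\operatorname{clip}_\ell(d_k|b_k|+t_k),\qquad \Psi_d(t):=t+B\psi_d(t).$$
Each coordinate of $\psi_d$ is piecewise linear with slopes in $\{0,1\}$, and $\psi_d(0)=-c$. Since $\|B\|\le1/2$, the map $\Psi_d$ is a bijection with a 2-Lipschitz inverse.

The soft-thresholding form of the optimality conditions for (7) is $h=\psi_d(z-Bh)$. Hence
$$h=\psi_d(t_d),\qquad t_d:=\Psi_d^{-1}(z)=z-Bh.$$

**A concentration inequality:** Let $(f_d)$ be a family of $\Lambda$-Lipschitz functions. Put $F:=f_d(t_d)$, $H(d):=\mathbb E_zF$, and
$$D(d)^2:=\sum_k\big(\mathbb E_z|(f_{d^k}-f_d)(t_{d^k})|\big)^2 .$$
Gaussian concentration gives $\|F-H\|_{L^q}\le C\sqrt q\,\Lambda$. The moment Efron–Stein inequality [4, Theorem 2] gives, for $q\ge2$,
$$\|H-\mathbb EH\|_{L^q}\le C\sqrt q\,\Big\|\Big(\sum_k\big(H(d^k)-H(d)\big)^2\Big)^{1/2}\Big\|_{L^q}.$$
Write
$$H(d^k)-H(d)=\mathbb E_z(f_{d^k}-f_d)(t_{d^k})+\mathbb E_z\big[f_d(t_{d^k})-f_d(t_d)\big].$$
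Lemma 5 below, applied with $f=f_d$, controls the second term. We obtain
$$\|F-\mathbb EF\|_{L^q}\le C_K\sqrt q\,\big((1+\ell\delta)\Lambda+\|D\|_{L^q}\big). \tag{15}$$
We apply (15) three times. Both $h$ and $c$ are odd functions of $(d,z)$, and so have mean zero.

**Step 1:** Take $f_d=v^\top\psi_d$. Then $\Lambda=\|v\|$ and $D\le2\ell\|v\|$, so $\|v^\top h\|_{L^2}\le C_K(1+\ell)\|v\|$. For $v=Be_k$, whose norm is at most $\min\{1/2,K/\ell\}$, this gives $\|(t_d)_k\|_{L^2}\le C_K$.

**Step 2:** Take $f_d(t)=N(t):=(\sum_kv_k^2t_k^2)^{1/2}$. Then $\Lambda=\|v\|_\infty$ and $D=0$. By Step 1, $\mathbb EN(t_d)\le C_K\|v\|$. Therefore
$$\|N(t_d)\|_{L^q}\le C_K\big(\|v\|+\sqrt q\,(1+\ell\delta)\|v\|_\infty\big). \tag{16}$$

**Step 3:** Take $f_d(t)=v^\top(\psi_d(t)-\psi_d(0))$, so that $F=v^\top(h+c)$ and $\Lambda=\|v\|$. We have $|(f_{d^k}-f_d)(t)|\le2|v_k||t_k|$. Since $\Psi_d(t_d)=\Psi_{d^k}(t_{d^k})$, we also have
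$$\|t_{d^k}-t_d\|\le2\|\Psi_d(t_{d^k})-\Psi_{d^k}(t_{d^k})\|\le4\ell\|Be_k\|\le4K.$$
Minkowski's inequality gives $D\le2\,\mathbb E_zN(t_d)+8K\|v\|$. Substituting this and (16) into (15) proves (8). ∎

### A.4 Proof of Lemma 4

We follow the decoupling approach of [17], using the matrix Chernoff bound [18, Theorem 1.1] in the following form. Let $Y_i$ be independent positive semidefinite matrices of dimension at most $p$, with $\|Y_i\|\le R$ and $\|\sum\mathbb EY_i\|\le M$. Then
$$P\Big(\Big\|\sum Y_i\Big\|\ge x\Big)\le p\,(eM/x)^{x/R}\qquad(x\ge M). \tag{17}$$
Call a probability *negligible* if it is $O(p^{-a})$ for every constant $a$. Choose a constant $C_0$ with $\pi\|\hat\Sigma\|\le C_0/L$.

**Independent sampling:** Let $T$ contain each index other than $j$ independently with probability $\pi$. Outside an event of negligible probability,
$$\max_k\|B_{kT}\|^2\le e^2C_0/L,\qquad \|X_T\|^2\le L/\sqrt{\log L}. \tag{18}$$
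The first bound is the scalar case of (17), with $R=\rho^2=o(L^{-2})$ and $M=C_0/L$. The second is (17) for $\sum_{k\in T}x_kx_k^\top$, with $R=1$ and the same $M$.

Fix $J\subseteq[p]$. The sets $T_1:=T\cap J$ and $T_2:=T\setminus J$ are independent. Condition on a $T_1$ that satisfies the bounds (18). Then
$$\|B_{T_1T_2}\|^2=\Big\|\sum_{k\in T_2}X_{T_1}^\top x_kx_k^\top X_{T_1}\Big\|,$$
and (17) applies with $R=e^2C_0/L$ and $M=C_0/\sqrt{\log L}$. For every constant $x>0$, the event $\|B_{T_1T_2}\|^2\ge x$ thus has negligible probability, uniformly in $J$. As $\|B_{T_1T_2}\|\le p$ always, $\mathbb E\|B_{T_1T_2}\|\to0$ uniformly in $J$.

The diagonal of $B$ vanishes. Hence $B_{TT}$ is four times the average, over all $J$, of the zero-padded matrices $B_{T_1T_2}$. It follows that $\mathbb E\|B_{TT}\|\to0$.

**Fixed support size:** The norms above increase with $T$, and $P(|T|\ge s)\ge1/2$ because $s$ is the integer mean of a binomial variable. Replacing $T$ by the uniformly random set $S\setminus\{j\}$ therefore at most doubles the failure probabilities. Adding $j$ increases $\|B_{kS}\|^2$ by at most $\rho^2$, and $\|B_{SS}\|$ by at most $\|B_{jS}\|$. This proves the first two bounds in (9).

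**Weighted row sums:** The variables $c_l^2$, $l\ne j$, are a random permutation of a fixed list, and so are negatively associated [12]. The moment generating function of a non-negative combination of them is thus at most that of independent copies, and Bernstein's inequality applies.

The terms $B_{kl}^2c_l^2$ lie in $[0,\rho^2\ell^2]$, where $\rho^2\ell^2=o(1/L)$. Their means over $l\ne j$ sum to at most $g\nu_k=O(1)$. For constant $x>0$,
$$P\Big(\sum_{l\ne j}B_{kl}^2c_l^2\ge g\nu_k+x\Big)\le\exp\Big(-\frac{x^2}{2\rho^2\ell^2(g\nu_k+x/3)}\Big),$$
which is negligible. The term $l=j$ is $o(1)$. A union bound over $k$, with $\delta\to0$ sufficiently slowly, completes the proof. ∎

### A.5 The effect of flipping one sign

Flipping a sign may change the active set, and different flips change it differently. The next lemma expresses all these effects through a single vector of small norm. Its change of variables is of the kind used by Zhou [24] to compute the joint density of the LASSO and its subgradient.

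**Lemma 5.** *In the setting of A.3, for every $d$ and every $\Lambda$-Lipschitz function $f$,*
$$\sum_k\big(\mathbb E_zf(t_{d^k})-\mathbb E_zf(t_d)\big)^2\le64\,e^{8K^2}\ell^2\delta^2\Lambda^2 .$$

**Proof.** By mollification, we may assume that $f$ is smooth. Fix $k$, and put $u:=Be_k$ and $\Delta(t_k):=\psi_{d^k}(t)_k-\psi_d(t)_k$. Then $|\Delta|\le2\ell$. For $\theta\in[0,1]$, let
$$\Psi^\theta(t):=(1-\theta)\Psi_d(t)+\theta\Psi_{d^k}(t)=\Psi_d(t)+\theta\Delta(t_k)u,\qquad t^\theta:=(\Psi^\theta)^{-1}(z).$$
The map $(\theta,t)\mapsto(\theta,\Psi^\theta(t))$ is bi-Lipschitz, and is smooth outside finitely many hyperplanes. The Jacobian of $\Psi^\theta$ at $t$ is
$$J_\theta=J_0+\theta\Delta'(t_k)\,ue_k^\top,\qquad \|J_\theta-I\|\le1/2 .$$
In particular, $\det J_\theta>0$. For almost every $(\theta,z)$, implicit differentiation gives $\partial_\theta t^\theta=-\Delta J_\theta^{-1}u$, evaluated at $t^\theta$.

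By the matrix determinant lemma, at each fixed $t$,
$$J_\theta J_0^{-1}u=\big(1+\theta\Delta'(t_k)\,e_k^\top J_0^{-1}u\big)u=\frac{\det J_\theta}{\det J_0}\,u .$$
Hence $(\det J_\theta)J_\theta^{-1}u=(\det J_0)J_0^{-1}u$, which does not depend on $\theta$.

Let $\varphi$ be the density of $z$. Integrate $\partial_\theta f(t^\theta)$ over $\theta$ and $z$, and substitute $z=\Psi^\theta(t)$. The last identity gives
$$\mathbb E_z\big[f(t_{d^k})-f(t_d)\big]=-\int_0^1\!\!\int\Delta(t_k)\,\nabla f(t)^\top J_0^{-1}u\ \varphi\big(\Psi_d(t)+\theta\Delta(t_k)u\big)\det J_0\,dt\,d\theta .$$
Now substitute $z=\Psi_d(t)$ and $x=\theta\Delta(t_k)$. This yields the exact formula
$$\mathbb E_z\big[f(t_{d^k})-f(t_d)\big]=-\mathbb E_z\Big[U_k\int_0^{\Delta((t_d)_k)}\frac{\varphi(z+xu)}{\varphi(z)}\,dx\Big], \tag{19}$$
where $U:=BJ_0(t_d)^{-\top}\nabla f(t_d)$. The vector $U$ is the same for all $k$, and $\|U\|\le2\delta\Lambda$.

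For $|x|\le2\ell$,
$$\mathbb E_z\Big[\frac{\varphi(z+xu)^2}{\varphi(z)^2}\Big]=\exp\big(x^2u^\top(I+B)^{-1}u\big)\le e^{8K^2}.$$
Bound the inner integral in (19), in absolute value, by the integral over $[-2\ell,2\ell]$. By Minkowski's inequality, its $L^2$ norm is at most $4\ell e^{4K^2}$. By the Cauchy–Schwarz inequality, the square of (19) is then at most $16\ell^2e^{8K^2}\,\mathbb E_zU_k^2$. Summing over $k$ proves the lemma. ∎

## References

[1] S. Banerjee, J. Saunderson, R. Srivastava and A. Rajwade. Fast debiasing of the LASSO estimator. arXiv:2502.19825, 2025.

[2] P. C. Bellec and A. K. Kuchibhotla. First order expansion of convex regularized estimators. *NeurIPS*, 2019.

[3] P. C. Bellec and C.-H. Zhang. De-biasing the Lasso with degrees-of-freedom adjustment. *Bernoulli*, 2022.

[4] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.*, 2005.

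[5] A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. *Proc. London Math. Soc.*, 1997.

[6] E. J. Candès and Y. Plan. Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.*, 2009.

[7] M. Celentano, A. Montanari and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.*, 2023.

[8] R. Dudeja, S. Sen and Y. M. Lu. Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Trans. Inform. Theory*, 2024.

[9] F. Hoppe, F. Krahmer, C. Mayrink Verdun, M. I. Menzel and H. Rauhut. Uncertainty quantification for sparse Fourier recovery. arXiv:2212.14864.

[10] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.*, 2014.

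[11] A. Javanmard and A. Montanari. Debiasing the Lasso: optimal sample size for Gaussian designs. *Ann. Statist.*, 2018.

[12] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.

[13] S. Li. Debiasing the debiased Lasso with bootstrap. *Electron. J. Stat.*, 2020.

[14] Y. Li and P. Sur. Spectrum-aware debiasing: a modern inference framework with applications to principal components regression. arXiv:2309.07810.

[15] J. Ma and L. Ping. Orthogonal AMP. *IEEE Access*, 2017.

[16] A. Shinkyu and N. Sueishi. Small tuning parameter selection for the debiased Lasso. arXiv:2208.08679.

[17] J. A. Tropp. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.*, 2008.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[19] S. van de Geer, P. Bühlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.*, 2014.

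[20] S. Verdú. *Multiuser Detection*. Cambridge University Press, 1998.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, 2009.

[23] C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B*, 2014.

[24] Q. Zhou. Monte Carlo simulation for Lasso-type problems by estimator augmentation. *J. Amer. Statist. Assoc.*, 2014.
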